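# The Exact Depth of Width-$n$ ReLU Networks for Polytope Classifications

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang (2022) showed that $d-1$ hidden layers of $n$ ReLUs can classify any finite data set of $\mathbb R^n$ whose two categories are separated by a convex polytope with $d$ facets. This paper determines how far that bound can be improved, in every dimension $n\ge2$ except three. For $n\ge4$, the optimal number of hidden layers is exactly $\lceil (d-1)/(n-1)\rceil$. In the plane it is exactly $\lceil 3d/4\rceil-1$. In dimension three it lies between $\lceil (d-1)/3\rceil$ and $\lceil (d-1)/2\rceil$. The lower bounds allow arbitrary weights, chosen separately for each data set. The two exact values rest on a common result, the parallel-facet principle, which describes the limits of solutions as the data become dense. The extremal examples are duals of neighborly polytopes and polygons whose edge lengths grow geometrically.

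## 1 Introduction

A ReLU network that is no wider than its input cannot have a bounded decision region (Hanin and Sellke, 2017; Beise et al., 2021). It can nevertheless classify finite data. For arbitrary labels, width two suffices with depth linear in the number of points (Hernández and Zuazua, 2024). Theorem 8 of Huang (2022) removes the dependence on the number of points when the labels come from a convex polytope. If the polytope lies in $\mathbb R^n$ and has $d$ facets, then $d-1$ hidden layers of width $n$ suffice, each layer treating one facet.

Let $\mathcal L(n,d)$ be the smallest number that can replace $d-1$ in that theorem. We prove that, for all $d\ge n+1$,

$$\mathcal L(2,d)=\Big\lceil \frac{3d}{4}\Big\rceil-1,\qquad \mathcal L(n,d)=\Big\lceil\frac{d-1}{n-1}\Big\rceil\quad(n\ge4).\tag{1.1}$$

Counting parameters gives only $\mathcal L(n,d)\ge (d-1)/n$, so both values require a geometric obstruction.

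The closest lower bound we know is that of Lee et al. (2024). It concerns the product of the layer widths of a polytope classifier, and at width $n$ it gives a depth only logarithmic in $d$. Among constructions, Hanin (2017) treats one affine piece of a convex function per layer at width $n+1$, and Ewald (2025) separates a cone with at most $n$ facets by a single layer.

Several of our tools are known. The description of a layer as a projection onto a cone is from Carlsson (2019) and Vallin et al. (2023, 2024). Projecting one half-space along a chosen direction appears in Kim et al. (2023) and Vallin et al. (2024). Passing rejected points on to a later facet is the idea of Huang's proof. Our lower bounds start from the observation of Hanin and Sellke (2017) that an inactive unit makes such a network constant along a line locally. In other depth problems, Valerdi (2024) uses neighborly polytopes and Safran (2026) uses extremal graph theory.

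### 1.1 Arrangements and Contributions

Section 2 gives the constructions (theorem 1) and the parameter count (proposition 1). Section 3 proves the parallel-facet principle (theorem 2). Section 4 applies it in dimension at least four (theorem 3), and section 5 applies it in the plane (theorem 4). Section 6 discusses what remains open.

### 1.2 Notes and Notations

1. Throughout, $n\ge2$ and $\sigma(s)=\max(0,s)$. A *network of depth $L$* is a function $A_{L+1}\circ\sigma\circ A_L\circ\cdots\circ\sigma\circ A_1$, where $A_1,\dots,A_L:\mathbb R^n\to\mathbb R^n$ and $A_{L+1}:\mathbb R^n\to\mathbb R$ are affine. This is Huang's architecture $n^{(1)}n^{(L)}1^{(1)}$. Narrower layers are included by taking zero weights.
2. A network $F$ *classifies* a finite set $D$ *by* $Q\subset\mathbb R^n$ if $F>0$ on $D\cap Q$ and $F<0$ on $D\setminus Q$. Allowing $F=0$ on $D\setminus Q$, as a ReLU output does, is equivalent after a small change of the output bias.
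3. $\Delta(Q)$ is the least $L$ such that every finite $D$ is classified by $Q$ with some network of depth $L$. The network may depend on $D$.
4. A *polytope* is a nonempty bounded set $P=\{g_1>0,\dots,g_d>0\}$, where the affine functions $g_a$ correspond to its closed facets $G_a$. Thus $\mathcal L(n,d)=\max_P\Delta(P)$.
5. $G^\circ$ is the relative interior of a face $G$. The norm of an affine function is the Euclidean norm of its $n+1$ coefficients.

## 2 Construction of Solutions

### 2.1 Model Description

Let $B=(h_1,\dots,h_n)$ be an invertible affine map. Choose unit vectors $u_j$ with $\nabla h_l\cdot u_j=0$ for $l\ne j$. The *projection* associated with $B$ is

$$\pi(x)=B^{-1}\sigma(Bx)=x+\sum_{j=1}^n\frac{\sigma(-h_j(x))}{\nabla h_j\cdot u_j}\,u_j.\tag{2.1}$$

It is unchanged when an $h_j$ is multiplied by a positive number. If $F$ has depth $L$, then $F\circ\pi$ has depth $L+1$. Taking every $h_j$ positive on $D$ shows that the depth of a solution can always be increased.

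**Lemma 1** (cf. Vallin et al., 2024). *If a network of depth $L$ classifies a finite set, then so does a function $\ell\circ\pi_L\circ\cdots\circ\pi_1$, where $\ell$ is affine and each $\pi_i$ is a projection.*

*Proof.* The required signs are strict, so we may perturb $A_1,\dots,A_L$ to be invertible. Put $B_i=A_i\circ\cdots\circ A_1$ and $\pi_i=B_i^{-1}\circ\sigma\circ B_i$. By induction, the output of layer $i$ is $B_i\circ\pi_i\circ\cdots\circ\pi_1$. Take $\ell=A_{L+1}\circ B_L$. ∎

### 2.2 Preliminaries

**Lemma 2.** *Let $Q\subset\{g>0\}$, and let $g,g_1,\dots,g_s$ be affine functions with linearly independent gradients. Then*
$$\Delta\big(Q\cap\{g_1>0,\dots,g_s>0\}\big)\le\Delta(Q)+1.$$

*Proof.* Fix $D$. After subtracting a small positive constant from each $g_j$, which preserves the labels, no $g_j$ vanishes at a point of $D$. Choose vectors $w_j$ and $v$ with $\nabla g_l\cdot w_j=\delta_{lj}$, $\nabla g_l\cdot v=0$ and $\nabla g\cdot v=-1$. Put
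$$T(x)=x+\sum_{j=1}^s\sigma(-g_j(x))(w_j+Mv).$$

On $D$ this map agrees with a projection. Indeed, take $h_j=g_j$ for $j\le s$. Take the other $h_j$ positive on $D$, with gradients forming a basis of the orthogonal complement of the vectors $w_j+Mv$.

The map $T$ fixes the points at which all the $g_j$ are positive. For large $M$ it sends every other point of $D$ into $\{g<0\}$, hence outside $Q$. Follow it by a network that classifies $T(D)$ by $Q$. ∎

**Lemma 3.** *Let $g_1,\dots,g_{2s+1}$ define consecutive edges of a polygon, whose normals turn through a total angle less than $\pi$. Then $Q=\{g_1>0,\dots,g_{2s+1}>0\}$ satisfies $\Delta(Q)\le s$.*

*Proof.* The case $s=0$ is a half-plane. For $s\ge1$, let $Q'=\{g_2>0,\dots,g_{2s}>0\}$. By induction it suffices to find a projection with $\pi^{-1}(Q')=Q$.

Use the coordinates $(\xi,\eta)=(g_1,g_{2s+1})$. By the angle condition, $g_2,\dots,g_{2s}$ are strictly increasing in both coordinates. Write the vertices $G_1\cap G_2$ and $G_{2s}\cap G_{2s+1}$ as $(0,\beta)$ and $(\alpha,0)$, where $\alpha,\beta>0$. The functions $\alpha-\xi$ and $\beta-\eta$ give the projection
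$$\pi(\xi,\eta)=(\min(\xi,\alpha),\min(\eta,\beta)).$$

Suppose that $\pi(x)\in Q'$. Then $x\in Q'$ by monotonicity. Also, $g_2(\pi x)>0=g_2(0,\beta)$ forces $\xi>0$, and likewise $\eta>0$. Hence $x\in Q$.

Conversely, let $x\in Q$. Either $\pi(x)=x$, or $\pi(x)$ exceeds one of the two vertices in one coordinate and equals it in the other. Every $g_a$ is nonnegative at these vertices, so $\pi(x)\in Q'$. ∎

### 2.3 Main Results

**Theorem 1.** *$\mathcal L(n,d)\le\lceil (d-1)/(n-1)\rceil$ for all $n\ge2$, and $\mathcal L(2,d)\le\lceil 3d/4\rceil-1$.*

*Proof.* Given $D$ and $P$, shrink and then perturb $P$ slightly, so that the labels are unchanged and any $n$ of the gradients $\nabla g_a$ are independent. Start from $\{g_d>0\}$, which has depth zero, and add the other inequalities in groups of at most $n-1$ by lemma 2. This proves the first bound.

In the plane, fix an edge. At least $\lfloor d/2\rfloor$ of the other normals lie strictly on one side of the line spanned by its normal. Hence lemma 3 applies to some $2s+1$ consecutive edges with $s=\lfloor d/4\rfloor$. Add the remaining edges one at a time by lemma 2. The depth is $s+(d-2s-1)=\lceil 3d/4\rceil-1$. ∎

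**Proposition 1.** *$\mathcal L(n,d)\ge\lceil (d-1)/n\rceil$.*

*Proof.* Fix a polytope with $d$ facets, and choose $n$ affinely independent points in each $G_a^\circ$. Through each point draw a very short segment transversal to the facet, and put $M$ data points on it. Each choice of one gap on every segment is realized by a nearby polytope with $d$ facets. This gives $(M-1)^{nd}$ labelings.

In lemma 1 we may perturb and rescale $\ell$ and the functions defining the projections so that their constant terms are $\pm1$. This leaves finitely many families, each with $p=n(nL+1)$ parameters. For a fixed input and activation pattern, all preactivations and the output are rational functions of these parameters, of degree bounded in terms of $n$ and $L$. So the labeling is determined by the signs of $O(M)$ polynomials of bounded degree.

For fixed $p$ and fixed degree, $s$ real polynomials in $p$ variables take $O(s^p)$ sign vectors (Warren, 1968; Pollack and Roy, 1993). Letting $M\to\infty$ gives $nd\le n(nL+1)$. ∎

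## 3 Limits of Solutions

The weights in lemma 2 diverge as the data approach the boundary. A lower bound must therefore handle degenerating sequences of networks. We take limits of their hyperplanes and projection directions.

### 3.1 Model Description

**Assumption 1.** Any $n$ facet normals of $P$ are linearly independent. A sequence of *data points* is dense in $\mathbb R^n$, and for every $k$, its first $k$ terms are classified by $P$ with a network $F^k$ of depth $L$.

The networks exist whenever $\Delta(P)\le L$. The first condition says that a nonzero vector is parallel to at most $n-1$ facets.

By lemma 1, write $F^k=F_0^k$, where
$$F_i^k=\ell^k\circ\pi_L^k\circ\cdots\circ\pi_{i+1}^k .$$
Let $h_{ij}^k$ and $u_{ij}^k$ be the functions and vectors of $\pi_i^k$, all of norm one. Along a subsequence they converge to $h_{ij}$ and $u_{ij}$, and

$$\nabla h_{il}\cdot u_{ij}=0\qquad(l\ne j).\tag{3.1}$$

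A function $h_{ij}$ may be a nonzero constant, and the vectors $u_{i1},\dots,u_{in}$ may be dependent.

**Definition 1.** Unit $(i,j)$ *erases* facet $a$ if $h_{ij}$ is a positive multiple of $g_a$ and $u_{ij}$ is parallel to $G_a$.

Equation 3.1 has two consequences.

- **(E1)** If layer $i$ erases $a$, then all of $u_{i1},\dots,u_{in}$ are parallel to $G_a$. So a layer erases at most $n-1$ facets.
- **(E2)** If layer $i$ does not erase $a$, then at most one $h_{ij}$ is a positive multiple of $g_a$, and that one satisfies $\nabla h_{ij}\cdot u_{ij}\ne0$.

**Definition 2.** A point $x\in\partial P$ is *$i$-intact* if it has a neighborhood $U$ such that every $h_{i'j}$ with $i'\le i$ is positive on $U\cap P$. A point in the relative interior of a face is *generic* if every $h_{ij}$ that vanishes there vanishes on the whole face.

The $i$-intact points form an open subset of $\partial P$, and every boundary point is $0$-intact. The generic points are dense in each face.

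### 3.2 Basic Principles

**Lemma 4.** *Let $x\in G_a^\circ$ be $i$-intact, with neighborhood $U$, and suppose that layers $1,\dots,i$ do not erase $a$. Then:*

*(a) each data point $z\in U\cap P$ has $F_i^k(z)>0$ for large $k$;*

*(b) there are points $y^k\to x$ with $F_i^k(y^k)<0$ for large $k$.*

*Proof.* For large $k$ the first $i$ projections fix $z$, which gives (a).

We prove (b) by induction on $i$. For $i=0$, take data points outside $P$. Now suppose that $y^k\to x$ and $F_{i-1}^k(y^k)<0$, and apply equation 2.1 to $\pi_i^k(y^k)$. The terms with $h_{ij}(x)>0$ vanish for large $k$. Any other $h_{ij}$ vanishes at $x$ and is positive on a half-ball centered there, so it is a positive multiple of $g_a$. By (E2), the denominator of its term has a nonzero limit, while the numerator tends to zero. Thus $\pi_i^k(y^k)\to x$, and $F_i^k$ is negative at these points. ∎

**Lemma 5.** *Let $x\in G_a^\circ$. If affine functions $\lambda^k$ have properties (a) and (b) of lemma 4 in place of $F_i^k$, for some neighborhood $U$ of $x$, then $\lambda^k/\|\lambda^k\|\to g_a/\|g_a\|$.*

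*Proof.* Every limit point of $\lambda^k/\|\lambda^k\|$ has norm one, is nonnegative on $U\cap P$, and is nonpositive at $x$. The only such affine function is $g_a/\|g_a\|$. ∎

**Theorem 2 (Parallel-facet principle).** *Under assumption 1, suppose that layers $1,\dots,i-1$ do not erase $a$. If $h_{ij}$ is negative at an $(i-1)$-intact point $x\in G_a^\circ$, then $u_{ij}$ is parallel to $G_a$.*

*Proof.* Take an open ball $U$ about $x$ that witnesses its intactness, meets no other facet, and has $h_{ij}^k<0$ on it for large $k$. Moving along $u_{ij}^k$ changes no other function of layer $i$. Hence, inside $U$, the function $F_{i-1}^k$ is constant in the direction $u_{ij}^k$.

The set $\{F_{i-1}^k<0\}$ is a union of at most $2^{nL}$ convex sets, one for each activation pattern. Choose $(n-1)2^{nL}+1$ points of $U\cap G_a$, any $n$ of them affinely independent, and apply lemma 4(b) to each. Along a subsequence, the negative points belonging to the same $n$ of them lie in one of the convex sets. So $F_{i-1}^k<0$ on simplices $S^k\subset U$ whose vertices converge to those of an $(n-1)$-simplex $S\subset G_a$. It follows that
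$$F_{i-1}^k<0\quad\text{on }(S^k+\mathbb Ru_{ij}^k)\cap U.$$

Suppose that $u_{ij}$ is not parallel to $G_a$. Then $(S^\circ+\mathbb Ru_{ij})\cap U\cap P$ is open and nonempty, so it contains a data point $z$. By transversality, $z\in S^k+\mathbb Ru_{ij}^k$ for large $k$. This contradicts lemma 4(a). ∎

## 4 Dimension at Least Four

### 4.1 Model Description

Let $n\ge4$, $d\ge n+1$ and $t=\lfloor n/2\rfloor$. The polar of a cyclic $n$-polytope with $d$ vertices is simple, and any set $T$ of at most $t$ of its facets meets in a face $G_T$ of codimension $|T|$ that lies in no other facet (Grünbaum, 2003, section 4.7). Small perturbations of the $g_a$ preserve this. Let $P$ be such a perturbation, chosen so that any $n$ gradients $\nabla g_a$ are independent and any $n+1$ functions $g_a$ are independent.

Suppose that assumption 1 holds with $L\ge1$. Let layer $i$ erase $n-1-r_i$ facets, where $r_i\ge0$ by (E1). Let $E$ be the set of facets not erased by layers $1,\dots,L-1$.

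A nonempty $T\subset E$ with $|T|\le t$ is *$i$-intact* if $G_T^\circ$ contains an $i$-intact point. By openness, $G_T^\circ$ then contains a generic such point, and every nonempty subset of $T$ is also $i$-intact. Layer $i$ *destroys* $T$ if $T$ is $(i-1)$-intact but not $i$-intact.

### 4.2 Preliminaries

The first lemma shows that a layer can destroy faces only by erasing fewer facets.

**Lemma 6.** *Let $i<L$ and $r=r_i$. Layer $i$ destroys at most $(r+1)\binom{r+1}{t}$ subsets of $E$ of size $t$. If $t=2$, it also destroys at most $(r+1)\big(\binom r2+1\big)$ of them.*

*Proof.* Let $B_j$ be the set of facets in $E$ parallel to $u_{ij}$. By (E1), $|B_j|\le r$.

Let $T$ be a destroyed $t$-set, and take a generic $(i-1)$-intact point $x\in G_T^\circ$. Some $h_{ij}$ takes nonpositive values on $P$ arbitrarily near $x$. Charge $T$ to that unit. An erasing unit is positive on $P$, so at most $r+1$ units are charged.

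**Case 1:** $h_{ij}(x)<0$. Each $G_a^\circ$ with $a\in T$ has points arbitrarily near $x$. Theorem 2 gives $T\subset B_j$.

**Case 2:** $h_{ij}(x)=0$. Since $x$ is generic, $h_{ij}=\sum_{a\in T}c_ag_a$, and some coefficient $c_b$ is negative. Any $2t$ of the $g_a$ are independent, so $h_{ij}$ has only one representation with at most $t$ terms. Hence $b$ can be chosen to depend only on $j$.

For $a\in T\setminus\{b\}$, take a point near $x$ at which $g_a=0$, $g_b=\varepsilon$, and the other functions indexed by $T$ equal $\varepsilon^2$. For small $\varepsilon>0$ this point lies in $G_a^\circ$, is $(i-1)$-intact, and has $h_{ij}<0$. Theorem 2 gives $T\subset B_j\cup\{b\}$.

So each unit is charged at most $\binom{r+1}t$ times, which proves the first bound.

Let $t=2$. If some $h_{ij}$ is a negative multiple of a single $g_b$, all destroyed pairs can be charged to it, and there are at most $\binom{r+1}2$ of them. Otherwise both coefficients in case 2 are nonzero, and $h_{ij}$ determines $T$. Then each unit is charged only with pairs inside $B_j$ and at most one further pair. ∎

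**Lemma 7.** *Either at most $n$ single facets of $E$ are $(L-1)$-intact, or at most $n$ pairs in $E$ are $(L-1)$-intact. In particular, at most $\binom nt$ subsets of $E$ of size $t$ are $(L-1)$-intact.*

*Proof.* Write $h_j=h_{Lj}$ and $u_j=u_{Lj}$, and let "intact" mean $(L-1)$-intact. If some $h_j$ is a negative multiple of some $g_b$, theorem 2 makes every other intact facet parallel to $u_j$, and the first alternative holds. Assume from now on that this does not happen.

**Part 1.** Write $F_{L-1}^k=c_0^k+\sum_jc_j^k\sigma(h_j^k)$, and put $\lambda_J^k=c_0^k+\sum_{j\in J}c_j^kh_j^k$ for $J\subset\{1,\dots,n\}$.

Let $a\in E$ be a facet not erased by layer $L$, and let $x\in G_a^\circ$ be generic and intact. Each $h_j$ has a constant nonzero sign on $P$ near $x$. Let $J$ index the positive ones. We claim that

$$\lambda_J^k/\|\lambda_J^k\|\to g_a/\|g_a\|.\tag{4.1}$$

At each data point of $P$ near $x$, we have $\lambda_J^k=F_{L-1}^k>0$ for large $k$. Now take $y^k\to x$ from lemma 4(b). By (E2), at most one $h_j$ vanishes at $x$. If one does, move $y^k$ along $u_j^k$ so that the value $h_j^k(y^k)$ is replaced by its positive part. This leaves $F_{L-1}^k(y^k)$ unchanged, and the displacement tends to zero by (E2). Then $\lambda_J^k(y^k)=F_{L-1}^k(y^k)<0$ for large $k$. Lemma 5 gives equation 4.1.

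**Part 2.** Suppose that layer $L$ erases nothing. Let $x$ be a generic intact point of $G_{\{a,b\}}^\circ$, where $a,b\in E$. If every $h_j$ had a constant nonzero sign on $P$ near $x$, equation 4.1 would hold for $a$ and $b$ with the same $J$, which is impossible. So some $h_j$ equals $\alpha g_a+\beta g_b$ with $\alpha\beta<0$. Any four of the $g_a$ are independent, so each $j$ serves at most one pair. The second alternative holds.

**Part 3.** Suppose that layer $L$ erases exactly $q\ge1$ facets, say through units $1,\dots,q$. Assume that the first alternative fails. Then there is a set $A\subset E$ of $n+1-q$ intact facets that layer $L$ does not erase. For $a\in A$, part 1 gives a set $J_a\supset\{1,\dots,q\}$. Write $\lambda_a^k=\lambda_{J_a}^k$.

By equation 4.1, the functions $\lambda_a^k$ are linearly independent for large $k$. Hence the indicator vectors of the $J_a$ are affinely independent. They therefore form an affine basis of the $(n-q)$-dimensional space of vectors whose first $q$ entries are one. Expressing the indicator of $\{1,\dots,q\}$ in this basis gives constants $\mu_a$, with sum one, such that

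$$\sum_{a\in A}\mu_a\|\lambda_a^k\|\,\frac{\nabla\lambda_a^k}{\|\lambda_a^k\|}-\sum_{j=1}^qc_j^k\nabla h_j^k=0.\tag{4.2}$$

Divide by the largest absolute value among the coefficients $\mu_a\|\lambda_a^k\|$ and $c_j^k$, and pass to a convergent subsequence. The limit is a nontrivial dependence among the normals of $n+1$ distinct facets. Any $n$ of these are independent, so all the limiting coefficients are nonzero. In particular, $c_1^k/\|\lambda_a^k\|$ is bounded for each $a\in A$. Since unit 1 is erasing,
$$\frac{\nabla\lambda_a^k\cdot u_1^k}{\|\lambda_a^k\|}=\frac{c_1^k}{\|\lambda_a^k\|}\,\nabla h_1^k\cdot u_1^k\longrightarrow0 .$$
Thus $u_1$ is parallel to all facets in $A$. By (E1) it is parallel to $n+1$ facets in total, a contradiction.

**Part 4.** The last assertion is immediate under the first alternative, or when $t=2$. Otherwise the intact $t$-sets are cliques in a graph with at most $n$ edges. Choosing a spanning cycle in each clique assigns to them distinct sets of $t$ edges. ∎

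### 4.3 Main Result

**Theorem 3.** *For $n\ge4$ and $d\ge n+1$, $\mathcal L(n,d)=\lceil (d-1)/(n-1)\rceil$. The polytope of section 4.1 attains this value.*

*Proof.* By theorem 1, it suffices to refute assumption 1 for $L=\lceil (d-1)/(n-1)\rceil-1$. Here $L\ge1$ and $d\ge(n-1)L+2$. With $R=\sum_{i<L}r_i$, we have
$$|E|\ge d-(n-1)(L-1)+R\ge n+1+R.$$
All $t$-subsets of $E$ are $0$-intact. By lemma 7, the number $X$ of them destroyed by the first $L-1$ layers satisfies

$$X\ge\binom{n+1+R}{t}-\binom nt.\tag{4.3}$$

**Case 1:** $n\ge6$, so that $t\ge3$. Put
$$f(r)=\binom{n+1+r}t-\binom{n+1}t=\sum_{p=1}^r\binom{n+p}{t-1}.$$
We claim that $s\binom st\le f(s-1)$ for $1\le s\le n$. We may assume $t\le s\le 2t+1$. The sum defining $f$ increases with $n$, so $f(s-1)\ge\binom{2s}t-\binom{s+1}t$. Moreover,
$$\frac{\binom{2s}t}{\binom st}=\prod_{p=0}^{t-1}\Big(2+\frac p{s-p}\Big)\ge2^{t-1}\cdot\frac{12}5\ge2t+3\ge s+\frac{s+1}{s+1-t}.$$
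The last expression is convex in $s$, and the last inequality is checked at $s=t$ and $s=2t+1$. Multiplying by $\binom st$ proves the claim.

Lemma 6 now gives $X\le\sum_{i<L}f(r_i)\le f(R)$, because the terms of the sum defining $f$ increase with $p$. This contradicts equation 4.3.

**Case 2:** $n\in\{4,5\}$, so that $t=2$. Equation 4.3 reads $X\ge(R+1)(R+2n)/2$. For $r=0,1,2,3,4$, lemma 6 allows at most $0,2,6,16,35$ destroyed pairs.

If $r_i\le3$ for all $i<L$, then $X\le16R/3<(R+1)(R+8)/2$, a contradiction. Otherwise $n=5$, $R\ge4$ and $X\le35R/4$. Since
$$\frac{(R+1)(R+10)}2-\frac{35R}4=\frac{(2R-5)(R-4)}4,$$
we must have $R=4$, with equality in every estimate. So $|E|=10$, one layer destroys 35 pairs, and ten pairs remain.

By lemma 7, the remaining pairs are all the pairs of a five-element set $A$. Equality in lemma 6 requires five sets $B_j$ of size four, with no pair in common, all of whose pairs are destroyed. Each $B_j$ then has at most one element in $A$, so it contains at least three pairs of $E\setminus A$. This needs 15 pairs, whereas $E\setminus A$ has only ten. ∎

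**Remark.** The proof works for every dense sequence of data. For example, almost surely every sufficiently long initial segment of an independent Gaussian sequence, labeled by $P$, needs the full depth.

## 5 The Planar Case

### 5.1 Model Description

Let $d=2N+1$, $\varphi=2\pi/d$ and $\theta=\sin(\pi/d)$. Let $P$ be the equiangular polygon whose edges $G_{-N},\dots,G_N$, in counterclockwise order, have directions $(\cos a\varphi,\sin a\varphi)$ and lengths $\rho_{|a|}$, where
$$\rho_a=\Lambda^a\quad(1\le a\le N),\qquad\rho_0=-2\sum_{a=1}^N\Lambda^a\cos a\varphi .$$
The edge vectors sum to zero. As $\Lambda\to\infty$ we have $\rho_0\sim2\cos(\pi/d)\Lambda^N$. So we can fix $\Lambda$ with

$$\sum_{p=1}^{a-1}\rho_p<\theta\rho_a\quad(1\le a\le N),\qquad\sum_{p=1}^{N-1}\rho_p<\theta\rho_0.\tag{5.1}$$

No two edges are parallel, and a reflection exchanges $G_a$ with $G_{-a}$. Normalize $|\nabla g_b|=1$. Then $g_b$ has slope $\sin((a-b)\varphi)$ along $G_a$, which is at least $\theta$ in absolute value when $a\ne b$.

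Call the edges $a$ and $-b$ *twins* if $a,b\ge1$ and $a+b=N+1$. The edges other than $G_0$ form $N$ pairs of twins. By the slope formula, $g_{-b}$ is largest on $\overline P$ at the initial vertex of $G_a$, and $g_a$ is largest at the terminal vertex of $G_{-b}$.

Suppose that assumption 1 holds for $P$.

**Definition 3.** Let $a$ be an edge that no layer erases. Unit $(i,j)$ *cuts* a generic point $x\in G_a^\circ$, and also cuts the edge $a$, if $x$ is $(i-1)$-intact and $h_{ij}(x)<0$. Such an edge is *final* if one of its generic points is never cut.

By theorem 2, a unit cuts at most one edge. By (E1), a layer erases at most one edge, and a layer that erases an edge cuts none.

### 5.2 Preliminaries

**Lemma 8.** *(a) At most one edge is final.*

*(b) If a layer cuts two different edges $a$ and $b$, then the function of the unit cutting $a$ is a positive multiple of $\beta-g_b$ for some constant $\beta$.*

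*(c) Suppose that layer $i$ cuts some edge. Let $c$ be an edge that is never erased and is not cut before layer $i$. If $h_{ij}$ is negative somewhere on $G_c$, then unit $(i,j)$ cuts $c$.*

*Proof.* A generic point of a never-erased edge $a$ can cease to be intact in only two ways. Either it is cut, or the layer contains a negative multiple of $g_a$.

(a) Take uncut generic points on two final edges. If both are $L$-intact, lemmas 4 and 5 give two different limits for $\ell^k/\|\ell^k\|$. Otherwise, consider the first layer at which one of them, say the one on $G_a$, ceases to be intact. This layer contains a negative multiple of $g_a$, which cuts the other point.

(b) Let unit 1 cut $a$ and unit 2 cut $b$. By theorem 2 and equation 3.1, $h_{i1}=\gamma+\gamma'g_b$ for constants $\gamma,\gamma'$. Unit 1 does not cut $b$, so $\gamma\ge0$. It is negative at a point where $g_b>0$, so $\gamma'<0$.

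(c) Some point is $(i-1)$-intact, so no earlier unit is a negative multiple of $g_c$. Hence all generic points of $G_c$ are $(i-1)$-intact, and $h_{ij}$ is negative at one of them. ∎

Give every layer two tokens. A layer that cuts two different edges pays one token to each. Any other layer pays both tokens to the edge that it erases or cuts, if there is one.

Let $Z$ consist of the non-final edges that receive exactly one token, together with the final edge if it receives none. Every edge outside $Z$ receives at least two tokens, except that the final edge may receive one. Whether or not a final edge belongs to $Z$, this gives

$$2L\ge2d-|Z|-1.\tag{5.2}$$

**Lemma 9.** *$|Z|\le N+1$.*

*Proof.* For $a\in Z$, let $\tau(a)$ be the layer that cuts $a$, with $\tau(a)=\infty$ for the final edge. If $\tau(a)<\infty$, this layer also cuts a second edge $a'$, the *partner* of $a$. A single unit cuts all generic points of $G_a$. By lemma 8(b), that unit is therefore negative at every point where

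$$g_{a'}>\min_{G_a}g_{a'}.\tag{5.3}$$

**Part 1.** *Twins that both lie in $Z$ are partners.* Let the twins be $a$ and $-b$. By symmetry assume $\tau(a)\le\tau(-b)$, so that $\tau(a)$ is finite. By lemma 8(b), the unit cutting the partner of $a$ is a decreasing function of $g_a$. It is therefore negative at the vertex where $g_a$ is largest, which lies on $G_{-b}$. By lemma 8(c), it cuts $-b$. So the twins are partners, and $\tau(a)=\tau(-b)$.

**Part 2.** *For such twins, every $c\in Z$ with $-b<c<a$ has $\tau(c)<\tau(a)$.* By symmetry assume $0\le c<a$. Along $G_a$, the function $g_{-b}$ falls from its maximum by at least $\theta\rho_a$. By equation 5.1, the terminal vertex of $G_c$ is at distance less than $\theta\rho_a$ from the initial vertex of $G_a$. So it satisfies equation 5.3. If $\tau(c)\ge\tau(a)$, lemma 8(c) would make one unit cut both $a$ and $c$.

**Part 3.** *At most one pair of twins lies in $Z$.* Suppose that $\{a_1,-b_1\}$ and $\{a_2,-b_2\}$ both do, with $a_1<a_2$ and hence $b_1>b_2$. Part 2 gives both $\tau(a_1)<\tau(a_2)$ and $\tau(a_2)=\tau(-b_2)<\tau(a_1)$.

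**Part 4.** *If twins $a$ and $-b$ lie in $Z$, then $0\notin Z$.* Otherwise $\tau(0)<\tau(a)=\tau(-b)$ by part 2. By symmetry, assume that the partner $c$ of edge $0$ is positive. Then $g_c$ falls by at least $\theta\rho_0$ along $G_0$. By equation 5.1, the terminal vertex of $G_{-b}$ is at distance less than $\theta\rho_0$ from the initial vertex of $G_0$. Equation 5.3 and lemma 8(c) now make one unit cut both $0$ and $-b$, which is impossible.

Thus $Z$ contains at most one edge from each of the $N$ pairs of twins, plus at most one further edge. ∎

### 5.3 Main Result

**Theorem 4.** *For all $d\ge3$, $\mathcal L(2,d)=\lceil 3d/4\rceil-1$.*

*Proof.* The upper bound is theorem 1. For $d=2N+1$, equation 5.2 and lemma 9 give $2L\ge3N$. Hence
$$\Delta(P)\ge\lceil 3N/2\rceil=\lceil 3d/4\rceil-1 .$$

For $d=2N$ with $N\ge2$, delete one inequality from the $(2N+1)$-gon $P$. The resulting polygon $P'$ has $d$ edges, and it is bounded because $4\pi/(2N+1)<\pi$. By lemma 2,
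$$\Delta(P')\ge\Delta(P)-1\ge\lceil 3N/2\rceil-1=\lceil 3d/4\rceil-1 .\qquad∎$$

## 6 Discussion

For $n\ge2$, the depth $d-1$ of Huang's theorem is optimal only for triangles. From dimension four on, a layer can always dispose of $n-1$ facets, and no choice of weights does better in the worst case. In the plane, about half of the edges can be treated two at a time, and the polygon of section 5 shows that this saving cannot be increased.

We have not determined $\mathcal L(3,d)$. Theorem 1 and proposition 1 give
$$\Big\lceil\frac{d-1}3\Big\rceil\le\mathcal L(3,d)\le\Big\lceil\frac{d-1}2\Big\rceil .$$
The parallel-facet principle holds in this dimension too. However, a 3-polytope has only linearly many adjacent pairs of facets, which is too few for the count of section 4.

Theorems 3 and 4 use compactness. They show that a hard finite data set exists, but they give no bound on its size.
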